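# A Short Proof of the Convergence Rate for Deep Regression Models with Interval-Censored Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep neural networks (DNNs) are increasingly used to adjust for nonlinear covariate effects in survival models. For partially linear transformation models with interval-censored data, Yuan et al. (2025) proposed a spline and DNN sieve estimator and obtained the rate $\alpha_n\log^2n+n^{-\xi\nu}$. We prove this rate, with $\log^{3/2}n$ in place of $\log^2n$, without empirical process theory. Markov's inequality on one finite net gives the rate in Hellinger distance, and a variance decomposition transfers it to the three model components. Examinations may be arbitrarily close and unbounded in number. The same net yields the efficiency theorem of Yuan et al., given the score equation used in their proof. We show that this equation is also necessary for efficiency, but we do not verify it.

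## 1 Introduction

Neural networks can estimate regression functions of many variables at rates governed by a much smaller intrinsic dimension (Schmidt-Hieber, 2020). In survival analysis, Zhong et al. (2022) used this property in the partially linear Cox model with right-censored data, and Yin et al. (2024) treated transformation models. Related results for the Cox model cover current status data (Wu et al., 2024) and general interval censoring (Zhou et al., 2023; Du et al., 2024).

Yuan et al. (2025) considered transformation models under interval censoring. Their main result, Theorem 2, gives the convergence rate of the sieve maximum likelihood estimator. Its proof uses a Glivenko–Cantelli lemma, a two-sided quadratic bound on the expected log-likelihood, a separate consistency argument, a bracketing integral, a maximal inequality and a general rate theorem.

Shorter arguments exist for neighboring problems. Wu and Zhou (2026) treated nonparametric current status regression by an entropy integral and peeling, with probabilities bounded away from zero and one. Yara and Terada (2024) avoided such bounds in deep logistic regression by working in Hellinger distance, and Kaji (2026) gave a general Hellinger rate theorem for sieves. Both rest on bracketing integrals.

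The present proof needs none of these tools. The probability of a censoring interval is the integral of a density, so nearby parameters give likelihoods with small *relative* error, however short the interval is. The sieve can therefore be replaced by one finite set, on which Markov's inequality gives a Hellinger rate. Since time and covariates enter the model as a product, one variance decomposition then separates the parameters. This step is global, so consistency becomes a corollary. We also settle two points that the original proof leaves aside: the splines in the sieve are not uniformly bounded, and the networks use the SeLU activation whereas the approximation theorem concerns ReLU.

Several ingredients are borrowed. Applying Markov's inequality to square roots of likelihood ratios is classical (Barron and Cover, 1991; Wong and Shen, 1995; Zhang, 2006). Conditional variances are a standard means of separating regression parameters from nuisance functions (e.g., Wellner and Zhang, 2007). Imitating ReLU by a rescaled SeLU appears in Zhang et al. (2023), and the expansion in Section S.2 follows van der Vaart (1998, Section 25.8).

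## 2 Methods

### 2.1 Model, Data and Likelihood

Let $Z=(X,W)\in\mathbb R^p\times\mathbb R^d$ be the covariates and $G$ a known increasing transformation with $G(0)=0$. For $\theta=(\beta,\Lambda,\phi)$, the failure time $T$ has conditional distribution function
$$
F_\theta(t)=H\{\Lambda(t)e^{\eta_\theta}\},\qquad H=1-e^{-G},\qquad \eta_\theta=\beta^\top X+\phi(W).
$$
The subscript $0$ refers to the true parameter $\theta_0$, normalized by $E\phi_0(W)=0$.

We use the usual formulation of independent interval censoring (Schick and Yu, 2000). A subject is examined at times $a<U_1<\dots<U_K\le b$, where $a\ge0$ and $K\ge1$ is random. Given $Z$, the examinations are independent of $T$. They divide $(0,\infty]$ into $K+1$ *cells*, and we observe $Z$ and the cell $(L,R]$ containing $T$. With $F_\theta(0)=0$ and $F_\theta(\infty)=1$, the likelihood of one observation is
$$
\pi_\theta=F_\theta(R)-F_\theta(L).
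$$
Let $\mathbb P$ be the law of one subject and $\mathbb P_n$ the empirical law of $n$ independent subjects $O_1,\dots,O_n$. Then $\sum_{\rm cells}\pi_\theta=1$ and $\mathbb Pf=E\sum_{\rm cells}f\pi_0$.

### 2.2 Splines and Deep Neural Networks

Take $p_n$ interior knots in $[a,b]$, repeat each endpoint $d_M$ times, and list the result as $\tau_1\le\dots\le\tau_{L_n+d_M}$, where $L_n=p_n+d_M$. The monotone spline $M_l$ (Ramsay, 1988) is the distribution function whose density is the normalized B-spline with knots $\tau_l,\dots,\tau_{l+d_M}$. The mean of this distribution is the average of those knots. Put
$$
\mathcal M_n=\Big\{\gamma_0+\sum_{l=1}^{L_n}\gamma_lM_l:\ 0\le\gamma_l\le B\Big\}.
$$
Every $M_l$ vanishes at $a$, so the intercept $\gamma_0$ is needed when $\Lambda_0(a)>0$. Otherwise it is fixed at zero.

Let $\mathcal F_n$ consist of the networks with $q$ hidden layers of widths $h_1,\dots,h_q$, at most $s$ nonzero parameters, all parameters in $[-1,1]$, and supremum norm at most $B$. The activation is either SeLU or ReLU.

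### 2.3 Parameter Estimation

Let $\mathcal D\subset\mathbb R^p$ be compact, and let $\tilde\theta$ maximize $\prod_i\pi_\theta(O_i)$ over
$$
\Theta_n=\mathcal D\times\mathcal M_n\times\mathcal F_n .
$$
This is the sieve on which Yuan et al. (2025) carry out their proofs. The likelihood is unchanged when $\theta$ is replaced by $\theta^{[m]}=(\beta,e^m\Lambda,\phi-m)$. The estimator is the centered maximizer $\hat\theta=\tilde\theta^{[\hat m]}$. We allow both $\hat m=\mathbb P_n\tilde\phi$, as in their algorithm, and $\hat m=\mathbb P\tilde\phi$, as in their theory.

## 3 Asymptotic Properties

The loss is
$$
d^2(\theta,\theta_0)=\|\beta-\beta_0\|^2+\int_a^b(\Lambda-\Lambda_0)^2\,dt+E(\phi-\phi_0)^2(W).
$$
Positive constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend on neither $n$ nor $\theta$.

The function $\phi_0$ is a composition $\varphi_k\circ\dots\circ\varphi_1$. Each coordinate of $\varphi_i$ depends on at most $\tilde d_i$ arguments and is Hölder smooth of order $\xi_i$ on a cube containing their range. Set
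$$
\tilde\xi_i=\xi_i\prod_{j>i}(\xi_j\wedge1),\qquad \alpha_n=\max_i n^{-\tilde\xi_i/(2\tilde\xi_i+\tilde d_i)}.
$$
We use the following conditions, numbered as in Yuan et al. (2025).

**(C1)** $\beta_0\in\mathcal D$, $\Lambda_0'$ is positive and continuous on $[a,b]$, and $\phi_0$ is as above.

**(C2)** $Z$ is bounded, and $\Sigma=E\operatorname{Var}(X\mid W)$ is positive definite.

**(C3)** $\Lambda_0^{(\xi)}$ is Lipschitz on $[a,b]$ for an integer $\xi\ge1$.

**(C4)** All gaps between consecutive distinct knots are of order $n^{-\nu}$, where $0<\nu<1/2$.

**(C6)** $q\lesssim\log n$, $s\lesssim n\alpha_n^2\log n$, and $n\alpha_n^2\lesssim\min_jh_j\le\max_jh_j\lesssim n$.

Their version of (C2), which gives $Z$ a density, implies ours. Indeed, if $u^\top\Sigma u=0$ with $u\ne0$, then $u^\top X$ is a function of $W$ and $Z$ lies in a Lebesgue null set. Their conditions (C5), (C7) and (C8) will not be needed.

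The original list leaves three parts of the setting unspecified. It gives no lower bound on the size of the sieve (it allows $s=0$), no lower bound on how often each part of $[a,b]$ is examined, and no regularity for $G$, although the proof relies on all three. We specify them as follows.

**(A1)** $B>\|\phi_0\|_\infty\vee\Lambda_0(a)$, $d_M\ge\xi$, $s\asymp n\alpha_n^2\log n$, and $q\ge C_0\log n$ for a sufficiently large constant $C_0$.

**(A2)** Given $Z$, a time chosen uniformly from $U_1,\dots,U_K$ has density at least $c$ on $[a,b]$. The last examination time $V=U_K$ has a bounded density.

**(A3)** $H'$ is positive and Lipschitz on $[0,\infty)$. For large $x$, $H'(x)$ is nonincreasing and $G'(x)\asymp x^{\kappa-1}$ for some $\kappa\ge0$.

Condition (A2) covers the Poisson examinations in their simulations, for subjects examined at least once. Condition (A3) covers their whole family $G(x)=\log(1+rx)/r$, $r\ge0$, and also the Box–Cox family. Define
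$$
r_n=\alpha_n\log^{3/2}n+n^{-\xi\nu}+(n^{\nu-1}\log n)^{1/2}.
$$

**Theorem 1.** *Under (C1)–(C4), (C6) and (A1)–(A3), $d(\hat\theta,\theta_0)\to0$ in probability.*

**Theorem 2.** *Under the same conditions, $d(\hat\theta,\theta_0)=O_p(r_n)$. In particular, if $1/(2\xi+1)<\nu<1/(2\xi)$, then*
$$
d(\hat\theta,\theta_0)=O_p(\alpha_n\log^{3/2}n+n^{-\xi\nu})=O_p(\alpha_n\log^2n+n^{-\xi\nu}).
$$

For inference on $\beta$, we add a customary separation condition.

**(A4)** $\Lambda_0(a)>0$, and consecutive examinations are at least a fixed distance apart. Given $Z$, each examination time and each consecutive pair of times has a uniformly bounded subdensity.

Let $\ell^*_\theta$ be the score at $\theta$ along the least favorable directions at $\theta_0$, which are constructed in Section S.2. Let $I=\mathbb P\ell_0^*\ell_0^{*\top}$ be the efficient information.

**Theorem 3.** *Assume in addition (A4), $1/(2\xi+1)<\nu<1/(2\xi)$ and $\sqrt n\,\alpha_n^2\to0$. Then $I$ is nonsingular and*
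$$
I(\hat\beta-\beta_0)=\mathbb P_n\ell_0^*-\mathbb P_n\ell^*_{\hat\theta}+o_p(n^{-1/2}).
$$
*Hence $\hat\beta$ is asymptotically linear with the efficient influence function if and only if*
$$
\mathbb P_n\ell^*_{\hat\theta}=o_p(n^{-1/2}),\tag{1}
$$
*and in that case $\sqrt n(\hat\beta-\beta_0)\to N(0,I^{-1})$ in distribution.*

The restrictions on $\nu$ and $\alpha_n$ also appear within the original proof of Theorem 3. That proof takes $\mathbb P_n\ell^*_{\hat\theta}=0$ from the definition of $\hat\theta$. Maximization alone does not justify this step, because a perturbed sparse network need not belong to $\mathcal F_n$; Yan et al. (2025) discuss this difficulty. We therefore keep (1) as an explicit hypothesis for normality. Theorems 1 and 2 use neither (1) nor (A4).

## 4 Discussion and Concluding Remarks

Chaining is dispensable here because the entropy of the sieve grows only logarithmically with the required precision. A single very fine net costs no more than the logarithmic factors already present in the rate. The likelihood argument uses the networks only through a uniform bound, one approximant and one net, so it applies to other architectures with these properties. Whether the global maximizer over a sparse network class satisfies (1) is a separate question, which we leave open.

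## Supplementary Materials

### Section S.1: Proofs of Theorems 1 and 2

With suprema taken over $[a,b]$ and the support of $W$, put
$$
\Delta(\theta_1,\theta_2)=\|\beta_1-\beta_2\|+|\Lambda_1(a)-\Lambda_2(a)|+\|\Lambda_1'-\Lambda_2'\|_\infty+\|\phi_1-\phi_2\|_\infty .
$$
The Hellinger distance from the truth is given by
$$
\rho^2(\theta)=1-\mathbb P\sqrt{\pi_\theta/\pi_0}=\tfrac12E\sum_{\rm cells}(\sqrt{\pi_\theta}-\sqrt{\pi_0})^2 .
$$
On $\Theta_n$ we have $|\eta_\theta|\le C$ and $0\le\Lambda'\lesssim n^\nu$. We quote two deterministic approximation results.

**(F1)** (de Boor, 2001, Chapter XII.) Let $N_l$ be the B-splines of order $d_M$, scaled to sum to one. There are linear functionals $\lambda_l$, with $|\lambda_lf|\le C\sup_{[\tau_l,\tau_{l+d_M}]}|f|$, such that $f\mapsto\sum_l(\lambda_lf)N_l$ reproduces polynomials of degree less than $d_M$.

**(F2)** (Schmidt-Hieber, 2020, Theorem 5 and Lemma 3, as combined in the proof of Theorem 1.) For all large $N$, some ReLU network approximates $\phi_0$ uniformly within $C\max_iN^{-\tilde\xi_i/\tilde d_i}$. It has depth $O(\log N)$, widths $O(N)$, and $O(N\log N)$ nonzero parameters, all in $[-1,1]$.

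**Lemma 1.** *For large $n$, there is $\theta_n\in\Theta_n$ with $\Delta(\theta_n,\theta_0)\lesssim r_n$. There is also an $n^{-4}$-net $\mathcal N\subset\Theta_n$ for $\Delta$ with $\log|\mathcal N|\lesssim nr_n^2$.*

**Proof.** *The net.* Both activations are 2-Lipschitz and vanish at zero. By induction over layers, moving every network parameter by at most $\varepsilon$ moves the output by at most $(q+1)(Cn)^{q+1}\varepsilon\le e^{C\log^2n}\varepsilon$. There are at most $(Cqn^2)^s$ sparsity patterns. For each, partition the network parameters into cubes of side $n^{-5}e^{-C\log^2n}$, and partition $(\beta,\gamma)$ into cubes of side $n^{-6}$. Keep one point from each product of cubes that meets $\Theta_n$. Then $\log|\mathcal N|\lesssim s\log^2n+L_n\log n\lesssim nr_n^2$.

*The spline.* By (F1) and Taylor's theorem, $\sum_l(\lambda_l\Lambda_0')N_l$ is uniformly within $O(n^{-\xi\nu})$ of $\Lambda_0'$, and $\lambda_l\Lambda_0'=\Lambda_0'(\tau_l)+O(n^{-\nu})>0$. Its primitive $\Lambda_n$ with $\Lambda_n(a)=\Lambda_0(a)$ has coefficients $0<\gamma_l\lesssim n^{-\nu}$ for $l\ge1$, so $\Lambda_n\in\mathcal M_n$.

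*The network.* Apply (F2) with $N=\lfloor cn\alpha_n^2\rfloor$, and clip the output at $\pm\|\phi_0\|_\infty$ using $O(1)$ further units. This gives a ReLU network $f$ with error $O(\alpha_n)$. By carrying a constant unit through the layers, write $f(w)=f_1(y)$, where $y=(w_+,(-w)_+,1)$ and $f_1$ has no shift terms. Thus $f_1$ is positively homogeneous.

For SeLU, dividing outgoing weights by its scale constant, which exceeds one, gives an activation that is the identity on $[0,\infty)$ and maps negative numbers into $[-2,0]$. Two layers can copy a positive number $N$ times and add the copies. Hence $2j$ layers turn $(w,-w,1)$ into $N^jy$, with error at most 2 in each coordinate. Feed this into $f_1$ with the new activation. Compared with ReLU, each layer turns an error $\varepsilon$ into at most $CN\varepsilon+2$, so the output is $N^jf(w)+O(e^{C\log^2N})$ uniformly in $w$. Divide the output weights by $N^j$. For a suitable $j=O(\log N)$, the result is within $1/n$ of $f$ and has the same order of size.

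For either activation, pad the depth to $q$ by inserting layers with identity weight matrices before $f_1$, and pad the widths with unused units. If $c$ is small, (A1) and (C6) put the resulting network $\phi_n$ in $\mathcal F_n$. Take $\theta_n=(\beta_0,\Lambda_n,\phi_n)$. ∎

The next two lemmas are the core of the proof.

**Lemma 2.** $\rho(\tilde\theta)=O_p(r_n)$.

**Proof.** For $\theta_1,\theta_2\in\Theta_n\cup\{\theta_0\}$ and every cell,
$$
|\pi_{\theta_1}-\pi_{\theta_2}|\le C(1+\|\Lambda_2'\|_\infty)^2\,\Delta(\theta_1,\theta_2)\,\pi_0 .\tag{S1}
$$
To see this, consider the density $H'(\Lambda e^{\eta_\theta})\Lambda'e^{\eta_\theta}$ on $[a,b]$ and the end masses $F_\theta(a)$ and $1-F_\theta(b)$. Since $H'$ is bounded and Lipschitz, each changes by at most $C(1+\|\Lambda_2'\|_\infty)^2\Delta$ between $\theta_1$ and $\theta_2$. Each is bounded away from zero at $\theta_0$, except that $F_\theta(a)$ vanishes for all $\theta$ when $\Lambda_0(a)=0$. Integrating over the cell gives (S1).

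Write $R_\theta=\sqrt{\pi_\theta/\pi_0}$, and define
$$
Y_1=\frac1{|\mathcal N|}\sum_{\theta\in\mathcal N}e^{n\rho^2(\theta)}\prod_{i=1}^n\{R_\theta(O_i)+n^{-1}\},\qquad
Y_2=\prod_{i=1}^n\frac{\pi_0}{\pi_{\theta_n}}(O_i).
$$
Since $\mathbb P(R_\theta+n^{-1})=1-\rho^2(\theta)+n^{-1}$, we have $EY_1\le e$. The ratio $x=\pi_{\theta_n}/\pi_0$ has mean one, and $|x-1|\lesssim r_n$ by (S1). The identity $1/x=2-x+(x-1)^2/x$ therefore gives $EY_2\le e^{Cnr_n^2}$.

Let $\theta^\circ\in\mathcal N$ be nearest to $\tilde\theta$. By (S1), $|R_{\tilde\theta}-R_{\theta^\circ}|\le1/n$. Since $\tilde\theta$ maximizes the likelihood,
$$
Y_2^{-1/2}=\prod_iR_{\theta_n}(O_i)\le\prod_iR_{\tilde\theta}(O_i)\le|\mathcal N|\,Y_1\,e^{-n\rho^2(\theta^\circ)} .
$$
Hence
$$
n\rho^2(\tilde\theta)\le1+\log|\mathcal N|+\log Y_1+\tfrac12\log Y_2 .
$$
Markov's inequality for $Y_1$ and $Y_2$ completes the proof. ∎

**Lemma 3.** *Fix a sufficiently large constant $B_1>B$. For every $\theta\in\Theta_n$, with $m=\mathbb P\phi$,*
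$$
\operatorname{Leb}\{t\in[a,b]:\Lambda(t)>B_1\}\lesssim\rho^2(\theta),\qquad
d(\theta^{[m]},\theta_0)\lesssim\{1+\Lambda(b)\}\rho(\theta).
$$

**Proof.** Write $\rho=\rho(\theta)$. At each examination time, the Cauchy–Schwarz inequality gives
$$
|F_\theta(U_j)-F_0(U_j)|^2\le\Big(\sum_{\rm cells}|\pi_\theta-\pi_0|\Big)^2\le4\sum_{\rm cells}(\sqrt{\pi_\theta}-\sqrt{\pi_0})^2 .
$$
Averaging over $j$ and using (A2), we get $E\int_a^b(F_\theta-F_0)^2dt\lesssim\rho^2$.

Take $B_1$ so large that $B_1e^{\eta_\theta}\ge\Lambda_0(b)e^{\eta_0}+1$ throughout $\Theta_n$. Then $F_\theta-F_0\ge c$ wherever $\Lambda>B_1$, which proves the first claim. Moreover, replacing $\Lambda$ by $\bar\Lambda=\Lambda\wedge B_1$ can only decrease $|F_\theta-F_0|$. Since $H'$ is bounded away from zero on compact sets, we obtain, with $\zeta=\eta_\theta-\eta_0$,
$$
\rho^2\gtrsim E\int_a^b(\bar\Lambda-\Lambda_0e^{-\zeta})^2dt
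=\|\bar\Lambda-\Lambda_0Ee^{-\zeta}\|_{L_2}^2+\|\Lambda_0\|_{L_2}^2\operatorname{Var}(e^{-\zeta}).\tag{S2}
$$
As $\zeta$ is bounded, it is a Lipschitz function of $e^{-\zeta}$. Thus
$$
\rho^2\gtrsim\operatorname{Var}\zeta\ge E\operatorname{Var}(\zeta\mid W)=(\beta-\beta_0)^\top\Sigma(\beta-\beta_0),
$$
and $\|\beta-\beta_0\|\lesssim\rho$. Subtracting $(\beta-\beta_0)^\top X$ from $\zeta$ gives $\|\phi-m-\phi_0\|_{L_2}^2=\operatorname{Var}(\phi-\phi_0)\lesssim\rho^2$. It follows that $\|\zeta-m\|_{L_2}\lesssim\rho$, so $|Ee^{-\zeta}-e^{-m}|\lesssim\rho$. Now (S2) yields $\|e^m\bar\Lambda-\Lambda_0\|_{L_2}\lesssim\rho$. Finally, $\|\Lambda-\bar\Lambda\|_{L_2}\lesssim\Lambda(b)\rho$ by the first claim. ∎

It remains to bound $\tilde\Lambda(b)$, which the coefficient constraints allow to be of order $n^\nu$. Lemmas 2 and 3 and the bound on $\tilde\Lambda'$ already give $\tilde\Lambda(b)\le B_1+O_p(n^\nu r_n^2)$. This suffices whenever $\alpha_n\lesssim n^{-1/4}$. The next lemma is needed only for rougher $\phi_0$. It is the only place where we use the second sentences of (A2) and (A3).

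**Lemma 4.** $\tilde\Lambda(b)=O_p(1)$.

**Proof.** The formula for the mean of a B-spline gives $\int_a^bM_l\asymp b-\tau_l\gtrsim n^{-\nu}$. By (A2), both $M_l(V)$ and $M_l(V)1(T>b)$ have means of order $b-\tau_l$. Their variances are at most their means. Chebyshev's inequality and a union bound show that, with probability $1-O(n^{2\nu-1})$,
$$
\mathbb P_nM_l(V)\asymp\mathbb P_n\{M_l(V)1(T>b)\}\asymp b-\tau_l\quad\text{for all }l.\tag{S3}
$$
By Lemmas 2 and 3, we may also assume that $\tilde\Lambda\le B_1$ on $[a,b-u_n]$, where $u_n=\log^{-2}n$.

Suppose that $A=\tilde\Lambda(b)$ exceeds a large constant $B_2$. Choose $t^*$ with $\tilde\Lambda(t^*)=A/2$, and let $J=\{l:\tau_l\ge t^*\}$. At most $d_M$ indices have $0<M_l(t^*)<1$, so $\sum_{l\in J}\tilde\gamma_l$ lies between $A/2-d_MB$ and $A/2$. Put
$$
g=\sum_{l\in J}\frac{\tilde\gamma_lM_l}{b-\tau_l}.
$$
By (S3), $\mathbb P_ng(V)$ and $\mathbb P_n\{g(V)1(T>b)\}$ are both of order $A$.

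For small $\varepsilon>0$, $\tilde\Lambda-\varepsilon g\in\mathcal M_n$. Hence $\mathbb P_nD\ge0$, where $D$ is the derivative of $\log\pi_{\tilde\theta}$ in the direction $g$. With $\tilde\eta=\eta_{\tilde\theta}$, $x_t=\tilde\Lambda(t)e^{\tilde\eta}$ and $\tilde\Lambda(0)=g(0)=0$,
$$
D=e^{\tilde\eta}\,\frac{H'(x_R)g(R)-H'(x_L)g(L)}{H(x_R)-H(x_L)}\quad\text{if }R<\infty,
$$
and $D=-e^{\tilde\eta}G'(x_V)g(V)$ if $R=\infty$. Note that $x_t\asymp A$ wherever $g(t)>0$. There are three cases.

1. If $R=\infty$, which includes all subjects with $T>b$, then $D\le-cA^{\kappa-1}g(V)$.
2. If $R<\infty$ and $\tilde\Lambda(L)\le B_1$, then either $D=0$ or the denominator is at least $H(cA)-H(CB_1)\gtrsim1$. Hence $D\le CA^{\kappa-1}e^{-G(cA)}g(V)$.
3. If $R<\infty$ and $\tilde\Lambda(L)>B_1$, then $T\in[b-u_n,b]$. As $B_1$ is large, $H'$ is nonincreasing on $[x_L,x_R]$, so
$$
D\le\frac{g(R)-g(L)}{\tilde\Lambda(R)-\tilde\Lambda(L)}\le\max_{l:\,\tau_l<V}\frac1{b-\tau_l}\lesssim\frac1{(b-V)\vee n^{-\nu}} .
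$$

The last bound, multiplied by $1(b-u_n\le T\le b)$, has expectation $O(u_n\log n)=o(1)$. Summing the three cases gives
$$
0\le\mathbb P_nD\le-A^\kappa\{c-Ce^{-G(cA)}\}+o_p(1).
$$
Since $G(\infty)=\infty$, the first term on the right is below a negative constant when $B_2$ is large. Thus $P(A>B_2)\to0$. ∎

**Proof of Theorems 1 and 2.** Lemmas 2–4 give $d(\hat\theta,\theta_0)=O_p(r_n)$ when $\hat m=\mathbb P\tilde\phi$. Hoeffding's inequality and a union bound over $\mathcal N$ give $|(\mathbb P_n-\mathbb P)\tilde\phi|=O_p(r_n)$, so empirical centering has the same rate. Since $r_n\to0$, consistency follows. If $\nu>1/(2\xi+1)$, then $n^{\nu-1}\log n=o(n^{-2\xi\nu})$, which gives the last assertion. ∎

### Section S.2: Proof of Theorem 3

Since $\alpha_n$ is a power of $n$, the assumptions give $r_n^2=o(n^{-1/2})$. By (A4), $K$ is bounded and $\pi_0\ge c$. For a direction $v=(u,g,z)\in\mathbb R^p\times L_2[a,b]\times L_2(P_W)$, put
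$$
\dot F_\theta[v](t)=H'\{\Lambda(t)e^{\eta_\theta}\}e^{\eta_\theta}\big[g(t)+\Lambda(t)\{u^\top X+z(W)\}\big],
$$
with value zero at $t=0$ and $t=\infty$. Let $\dot\pi_\theta[v]=\dot F_\theta[v](R)-\dot F_\theta[v](L)$ and $\dot\ell_\theta[v]=\dot\pi_\theta[v]/\pi_\theta$.

*Least favorable directions.* By the Cauchy–Schwarz inequality, $|\dot F_0[v](U_j)|^2\le\sum_{\rm cells}\dot\pi_0[v]^2/\pi_0$. As in (S2), with $\zeta=u^\top X+z(W)$ and $Ez(W)=0$,
$$
\mathbb P\dot\ell_0[v]^2\gtrsim\|g+\Lambda_0E\zeta\|_{L_2}^2+\|\Lambda_0\|_{L_2}^2\operatorname{Var}\zeta\gtrsim\|u\|^2+\|g\|_{L_2}^2+\|z\|_{L_2}^2 .\tag{S4}
$$
The reverse bound follows from (A4). Hence the nuisance scores $\dot\ell_0[(0,g,z)]$ form a closed subspace of $L_2(\mathbb P)$. Centering $z$ does not change this subspace, because $(0,0,1)$ and $(0,\Lambda_0,0)$ have the same score. By projection, for each coordinate vector $e_k$ there is a direction $v_k=(e_k,g_k,z_k)$, with $Ez_k(W)=0$, whose score is orthogonal to it. Define $\ell^*_\theta=(\dot\ell_\theta[v_k])_{k\le p}$. By (S4), $I$ is nonsingular.

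These directions are bounded. The score $Q=\dot\ell_0[(0,0,1)]$ is bounded and satisfies $E(Q^2\mid W)\ge c$, and
$$
\dot\ell_0[v_k]=\{X_k+z_k(W)\}Q+\dot\ell_0[(0,g_k,0)].
$$
Orthogonality gives $E(\dot\ell_0[v_k]Q\mid W)=0$, so $|z_k|\lesssim1+\|g_k\|_{L_1}$. Next use orthogonality to $\dot\ell_0[(0,g,0)]$ with $g=\operatorname{sign}(g_k)1_S$, for a measurable set $S\subset[a,b]$. The terms in which $g_k$ and $g$ are evaluated at the same endpoint contribute at least $c\int_S|g_k|$. By (A4), all other terms are $O(\operatorname{Leb}S)$. Since $S$ is arbitrary, $g_k$ is essentially bounded.

*The mean of the score.* Fix $\varepsilon>0$ so small that $\|\Lambda-\Lambda_0\|_\infty\le\varepsilon$ implies $\pi_\theta\ge c$ for all recentered members of the sieve. For such $\theta$, let
$$
D_\theta=|\eta_\theta-\eta_0|+\max_j|\Lambda-\Lambda_0|(U_j).
$$
Then $\mathbb PD_\theta^2\lesssim d^2(\theta,\theta_0)$. Since $H'$ is Lipschitz,
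$$
|\pi_\theta-\pi_0|+\|\ell_\theta^*-\ell_0^*\|\lesssim D_\theta,\qquad
|\pi_\theta-\pi_0-\dot\pi_0[\theta-\theta_0]|\lesssim D_\theta^2 .
$$
The sum $\sum_{\rm cells}\pi_\theta\ell^*_\theta$ telescopes to zero. By these bounds and orthogonality,
$$
\mathbb P\ell^*_\theta=-E\sum_{\rm cells}(\pi_\theta-\pi_0)\ell^*_\theta=-I(\beta-\beta_0)+O\{d^2(\theta,\theta_0)\}.\tag{S5}
$$
The function $\hat\Lambda-\Lambda_0$ has Lipschitz constant $O(n^\nu)$ and squared $L_2$ norm $o_p(n^{-\nu})$. Its supremum norm is therefore $o_p(1)$, so (S5) applies to $\hat\theta$ with probability tending to one.

*The fluctuation of the score.* Consider the points $\theta^{[m]}$ with $\theta\in\mathcal N$, $m\in n^{-2}\mathbb Z\cap[-B,B]$ and $\|e^m\Lambda-\Lambda_0\|_\infty\le\varepsilon$. There are at most $e^{Cnr_n^2}$ of them. By Bernstein's inequality and a union bound, with probability tending to one each such point $\vartheta$ satisfies
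$$
\|(\mathbb P_n-\mathbb P)(\ell^*_\vartheta-\ell^*_0)\|\lesssim r_n\,d(\vartheta,\theta_0)+r_n^2 .
$$
With probability tending to one, one of these points is uniformly within $O(1/n)$ of $\hat\theta$. Theorem 2 now gives $(\mathbb P_n-\mathbb P)(\ell^*_{\hat\theta}-\ell_0^*)=O_p(r_n^2)$. Together with (S5) and $\mathbb P\ell_0^*=0$, this yields
$$
I(\hat\beta-\beta_0)=\mathbb P_n\ell_0^*-\mathbb P_n\ell^*_{\hat\theta}+O_p(r_n^2).
$$
The equivalence with (1) is immediate, and the central limit theorem gives the limit law. ∎
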